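# Optimal Doubly Stochastic Smoothing For Unbounded Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein estimator of a density $f$ on $[0,1]$ is linear in the empirical measure, is itself a density, and is unbiased when $f$ is uniform. We study the smallest expected $L_1$ error $\rho_n(f)$ among all estimators with these three properties, the kernel being allowed to depend on $n$ and $f$. If $\int f(\log^+f)^a<\infty$ for some $a>1/3$, we prove that
$$\lim_n n^{2/5}\rho_n(f)=\Big(\frac{45\sqrt5}{64\pi^2}\Big)^{1/5}\Big(\int_0^1 (f^*)^{1/2}\,|(f^*)'|^{1/4}\Big)^{4/5},$$
where $f^*$ is the decreasing rearrangement of $f$. No smoothness or boundedness is required, and the lower bound holds for every density. For every $f$ and $n$ we also determine $\rho_n(f)+n^{-1/2}$ up to universal constants. The risk $\rho_n(f)$ never exceeds $4n^{-1/3}$, and poles produce every exponent strictly between $1/3$ and $2/5$. At a smooth pole of order $x^{\alpha-1}$, $0<\alpha<1$, the best Bernstein estimator has the slower rate $n^{-2\alpha/(1+4\alpha)}$, whereas one explicit estimator of the class has rate $n^{-2/5}$ at every finite beta mixture.

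*Key words and phrases.* Bernstein polynomial, Unbounded density, Doubly stochastic kernel, $L_1$ error, Exact constant, Majorization.

*MSC 2020*: 62G07, 62G20, 41A36.

## 1 Introduction

We observe independent variables $X_1,\dots,X_n$ with law $P$, distribution function $F$ and a possibly unbounded density $f$ on $[0,1]$. The Bernstein estimator of Vitale (1975) is
$$\hat f_k(y)=\sum_{i=0}^k\Big\{F_n\Big(\frac{i+1}{k+1}\Big)-F_n\Big(\frac i{k+1}\Big)\Big\}B(i+1,k-i+1)(y),\tag{1}$$
with $F_n$ the empirical distribution function and $B$ the beta density. It has the form
$$\hat f_K(y)=\frac1n\sum_{i=1}^nK(X_i,y),\qquad K\ge0,\qquad\int_0^1K(x,y)\,dy=1.\tag{2}$$
We call any measurable $K$ as in (2) a *kernel*, and write $Kg(y)=\int K(x,y)g(x)\,dx$, so that $\mathbb E\hat f_K=Kf$.

The Bernstein kernel is moreover *doubly stochastic*: $K1=1$. This says that the uniform density is estimated without bias up to the endpoints, a minimal form of freedom from boundary bias. Histograms on arbitrary partitions and the reflection estimator of Schuster (1985) have the same property. Put
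$$R_n(K,f)=\mathbb E\int_0^1|\hat f_K-f|,\qquad \rho_n(f)=\inf\{R_n(K,f):K\text{ doubly stochastic}\}.$$

Bouezmarni and Rolin (2003) proved that, for $f$ continuous on $(0,1)$ and suitable degrees, the estimator (1) is uniformly consistent on interior compact sets and diverges at $0$ when $f$ does. Their simulations indicate that a stronger pole raises both the $L_1$ error and the best degree. This leaves open how much of the error is due to the beta shape in (1), and how much is forced on every smoother of this kind.

The closest earlier results concern convolution kernels. For a fixed nonnegative symmetric kernel, Devroye and Penrod (1984) obtained a lower bound of order $n^{-2/5}$ valid for every density, and an upper bound with a larger constant for smooth densities. Hall and Wand (1988) minimized the asymptotic $L_1$ error over the bandwidth in the smooth case, and Devroye (1988) gave lower bounds for convolution kernels depending on $n$. Epanechnikov (1969) found the best nonnegative convolution kernel for squared error. Asymmetric kernels have been studied one family at a time; see Bertin and Klutchnikoff (2011) and Ouimet (2026). For shape-constrained unbounded densities, Baraud, Halconruy and Maillard (2022) give $L_1$ bounds for nonlinear estimators. We know of no earlier sharp bound over all doubly stochastic kernels, even for smooth densities.

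Let $f^*$ be the nonincreasing rearrangement of $f$, let $(f^*)'$ be its almost everywhere derivative, and set
$$S(f)=\int_0^1(f^*)^{1/2}|(f^*)'|^{1/4}\in[0,\infty],\qquad C_0=\Big(\frac{45\sqrt5}{64\pi^2}\Big)^{1/5}=0.6925\ldots$$
In Section 2 we show that $\liminf n^{2/5}\rho_n(f)\ge C_0S(f)^{4/5}$ for every density. This bound is the exact limit under a growth condition weaker than finite entropy. We then find the order of $\rho_n(f)+n^{-1/2}$ for arbitrary $f$. In Section 3 we draw the consequences for data-driven bandwidths, for the degree of the Bernstein estimator, and for very strong poles.

Like the risk at the best bandwidth, $\rho_n(f)$ is a benchmark: the kernels that attain the constant depend on $f$. Signed kernels, general nonlinear estimators, and estimators that do not integrate to one, such as that of Chen (1999), are outside the class (2).

## 2 Main Results

A doubly stochastic kernel can only flatten a density. If $f$ is nonincreasing, the flux $\int_0^t(f-Kf)$ is therefore nonnegative. Its derivative is minus the bias, and its size limits the amount of smoothing possible near $t$. The constant $C_0$ comes from optimizing this flux. The use of a few test functions to control a positive operator goes back to Korovkin (1960); see Berens and Lorentz (1974) for contractions of $L_1$.

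Throughout, $\|\cdot\|$ is the $L_1$ norm and $|A|$ is Lebesgue measure. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. We put $h=n^{-1/5}$. By Jensen's inequality,
$$\|Kf-f\|\le R_n(K,f),\qquad \mathbb E\|\hat f_K-Kf\|\le2R_n(K,f).\tag{3}$$

**Proposition 2.1** *For every density $f$ and kernel $K$ there is a kernel $K^*$ with $R_n(K^*,f^*)\le R_n(K,f)$ and $\|K^*1-1\|\le\|K1-1\|$. Moreover $\rho_n(f)=\rho_n(f^*)$.*

**Proof of Proposition 2.1.** By Ryff (1970), $f=f^*\circ\Lambda$ a.e. for a map $\Lambda$ preserving Lebesgue measure. Let $\nu_t$ be the conditional law of a uniform variable given $\Lambda=t$, and put $\Pi g(t)=\int g\,d\nu_t$. Then $\Pi$ is a contraction of $L_1$, with $\Pi1=1$ and $\Pi f=f^*$. Define
$$K^*(s,t)=\iint K(x,y)\,\nu_s(dx)\nu_t(dy).$$
The variables $T_i=\Lambda(X_i)$ have density $f^*$. Given $T_i$, the law of $X_i$ is $\nu_{T_i}$, because $f$ is a function of $\Lambda$. The estimator built from $K^*$ and the $T_i$ is thus $\Pi\,\mathbb E(\hat f_K\mid T_1,\dots,T_n)$, and $K^*1=\Pi K1$. Jensen's inequality gives both bounds.

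Conversely, if $K'$ is doubly stochastic, so is $K'(\Lambda x,\Lambda y)$, and its risk at $f$ equals $R_n(K',f^*)$. ■

In the proofs of the three theorems below we may therefore take $f$ nonincreasing. We then write
$$p=-f',\qquad s=f^{1/2}p^{1/4},\qquad G=\{y\in(0,1):f'(y)\text{ exists and }p(y)>0\}.$$
Note that $f>0$ on $G$.

Let $\mu:(0,1)\to(0,1]$ be a measurable weight. For an interval $A$, put $\mu(A)=\int_A\mu$ and $\bar f_A=\int_Af\mu/\mu(A)$, and let $\operatorname{osc}(A)$ be the oscillation of $f$ on the interior of $A$. The *gap* of $A$ is
$$\int_A(f-\bar f_A)_+\,\mu\ \le\ \min\{P(A),\ \mu(A)\operatorname{osc}(A)\}.\tag{4}$$
For $\mu=1$, it is the largest distance between $F$ and its chord over $A$. A *partition* always consists of finitely many intervals.

The next proposition constructs kernels with a nearly prescribed mean. The clipping in its proof is the flattest approximation of Horodecki, Oppenheim and Sparaciari (2017).

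**Proposition 2.2** *Let $f$ be nonincreasing and let $\mathcal P$ be a partition of $(0,1)$ with gaps at most $\varepsilon>0$. Let $\zeta\ge0$, and let $v\in L_1(\mu)$ satisfy $\int v\mu=\int f\mu$ and*
$$\int(v-\tau)_+\mu\le\int(f-\tau)_+\mu+\zeta\qquad\text{for all }\tau\in\mathbb R.\tag{5}$$
*Then there is $L\ge0$ with $\int L(x,y)dy=\mu(x)$ and $\int L(x,y)dx=\mu(y)$ such that*
$$\mathbb E\Big\|\frac1n\sum_iL(X_i,\cdot)-\mu v\Big\|\le2(\varepsilon+\zeta)+\sum_{A\in\mathcal P}\sqrt{P(A)/n}.$$

**Proof of Proposition 2.2.** Let $\bar f=\bar f_A$ on $A$. A cell contributes to $\int\{(f-\tau)_+-(\bar f-\tau)_+\}\mu$ only if $f-\tau$ takes both strict signs on it. There is at most one such cell, and it contributes at most its gap. Hence (5) holds with $\bar f$ in place of $f$ and $\Delta=\varepsilon+\zeta$ in place of $\zeta$.

Let $m$ be the $\mu$-mean of $v$. If $\int(v-m)_+\mu\le\Delta$, put $\tilde v=m$. Otherwise choose $a<m<b$ with $\int(a-v)_+\mu=\int(v-b)_+\mu=\Delta$, and let $\tilde v$ be $v$ clipped to $[a,b]$. In both cases $\tilde v$ has mean $m$, $\int|v-\tilde v|\mu\le2\Delta$, and
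$$\int(\tilde v-\tau)_+\mu\le\int(\bar f-\tau)_+\mu\qquad\text{for all }\tau.$$
Indeed, for $\tau\in[a,b]$ clipping lowers the left side by exactly $\Delta$. In all other cases $\tilde v-\tau$ has constant sign, and Jensen's inequality applies.

By Strassen (1965), equality of means together with these inequalities implies that the two laws admit a martingale coupling. Drawing points conditionally on the coupled values gives a pair $(X,Y)$, each with density proportional to $\mu$, such that $\mathbb E(\bar f(X)\mid Y)=\tilde v(Y)$. Put
$$g_A(y)=\frac{\mu(y)\,\mathbb P(X\in A\mid Y=y)}{\mu(A)},\qquad L(x,y)=\mu(x)g_A(y)\quad(x\in A).$$
Each $g_A$ is a density, $L$ has the required marginals, and $Lf=\mu\tilde v$. The expected $L_1$ norm of the centred estimator is at most
$$\sum_A\{\operatorname{Var}((\mu1_A)(X_1))/n\}^{1/2}\le\sum_A\sqrt{P(A)/n}.\qquad ■$$

The next two theorems are the central results. The first requires nothing of $f$, and needs unbiasedness at the uniform density only approximately.

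**Theorem 2.1** *(Universal Lower Bound) Let $f$ be any density on $[0,1]$, and let $K_n$ be kernels with $\|K_n1-1\|=o(n^{-2/5})$. Then*
$$\liminf_n n^{2/5}R_n(K_n,f)\ge C_0S(f)^{4/5}.$$

**Proof of Theorem 2.1.** We may assume $S(f)>0$, and we write $K=K_n$. Fix $\delta\in(0,1/2)$ and $M>0$, and set $s_M=\min(s,M)$. Define
$$u(y)=\delta+(1-2\delta)\frac{\int_0^ys_M}{\int_0^1s_M},\qquad z=-\frac{\Phi^{-1}(u)}{\sqrt5},\qquad\theta=2\Phi(z)-1,\qquad w=-\theta'.$$
The function $\theta$ is Lipschitz, and $w\ge0$ is positive a.e. on $G$. Since $\varphi(z)^5=(2\pi)^{-2}\varphi(\sqrt5z)$,
$$\varphi(z)^4\,w=\frac{u'}{2\sqrt5\,\pi^2}\qquad\text{a.e.}\tag{6}$$

*Step 1: a lower bound that is linear in $K$.* Let $\Theta(y)=\int_0^ywf$, a bounded function, and
$$d(x,y)=\int_x^yw(t)\{f(x)-f(t)\}\,dt=f(x)\{\theta(x)-\theta(y)\}+\Theta(x)-\Theta(y).$$
As $f$ is monotone, $d(x,y)$ is nonnegative and does not decrease when $x$ moves away from $y$. Integrating against $K$ gives
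$$\int\theta\,(f-Kf)=\iint Kd+\int\Theta\,(K1-1)=\iint Kd+o(h^2).$$

For each $y$, let $\eta_y$ be a symmetric function of the sample with $|\eta_y|\le1$ and $\mathbb E\eta_y=-\theta(y)$. Put $q(x,y)=\mathbb E(\eta_y\mid X_1=x)-\mathbb E\eta_y$. Then
$$\mathbb E|\hat f_K(y)-f(y)|\ge\mathbb E\,\eta_y\{\hat f_K(y)-f(y)\}=\int K(x,y)f(x)q(x,y)\,dx+\theta(y)(f-Kf)(y).$$
Consequently
$$R_n(K,f)\ge\iint K(x,y)\{f(x)q(x,y)+d(x,y)\}\,dx\,dy-o(h^2).\tag{7}$$

*Step 2: the choice of $\eta_y$.* Fix a Lebesgue point $y\in G$ of $w$ at which $w(y)>0$ and (6) holds. Define $r=r(y)>0$ and $a=a(y)$ by
$$a=2\varphi(z)\Big(\frac{15f}{16r}\Big)^{1/2}=\frac{wpr^2}2,$$
all functions being evaluated at $y$. Multiplying the fourth power of the first expression by the second, and using (6), we get
$$a^5=\tfrac{225}{32}\,\varphi(z)^4wf^2p=C_0^5\,u's^4.\tag{8}$$

Let $\psi(x)=\{1-(x-y)^2/(rh)^2\}_+$ and
$$\beta_n^2=n\operatorname{Var}\psi(X_1)\sim\tfrac{16}{15}\,rf(y)\,h^{-4},\qquad T=\beta_n^{-1}\sum_i\{\psi(X_i)-\mathbb E\psi(X_1)\}.$$
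By the central limit theorem, $T$ converges in law to $Z$. Put $g(t)=2\Phi(t/\delta)-1$ and $c_\delta=(1+\delta^2)^{-1/2}$. Take $\eta_y=g(T-t_n)$, where $t_n$ is the unique number making $\mathbb E\eta_y=-\theta(y)$. Since $\mathbb Eg(Z-t)=1-2\Phi(c_\delta t)$, we have $t_n\to z/c_\delta$ and $\mathbb Eg'(Z-z/c_\delta)=2c_\delta\varphi(z)$.

The variable $T'=T-\psi(X_1)/\beta_n$ is independent of $X_1$. Thus $q(x,y)=q_0(x,y)-b_n(y)$, where
$$q_0(x,y)=\mathbb E\{g(T'-t_n+\psi(x)/\beta_n)-g(T'-t_n)\},\qquad b_n(y)=\int q_0(x,y)f(x)\,dx.$$
As $g''$ is bounded, $q_0(x,y)=\{2c_\delta\varphi(z)+o(1)\}\psi(x)/\beta_n$ uniformly in $x$. Hence $b_n(y)=O(h^3)$ and
$$f(x)q_0(x,y)=\{c_\delta a+o(1)\}h^2\psi(x).$$
For $|x-y|\le rh$,
$$d(x,y)=\tfrac12w(y)p(y)(x-y)^2+o(h^2)=ah^2\{1-\psi(x)\}+o(h^2).$$
For all other $x$, monotonicity gives $d(x,y)\ge ah^2-o(h^2)$. Adding these estimates,
$$\inf_x\{f(x)q_0(x,y)+d(x,y)\}\ge\{c_\delta a(y)-o(1)\}h^2.\tag{9}$$

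*Step 3: conclusion.* Only the essential infimum in (9) is needed, and it is measurable in $y$. By Egorov's theorem, $G$ is exhausted up to a null set by increasing sets $E$ on which $a$ is bounded and both (9) and $b_n=o(h^2)$ hold uniformly. Use the above $\eta_y$ on $E$, and the constant $\eta_y=-\theta(y)$ elsewhere. Since $\int Kf=1$ and $K1\to1$ in $L_1$, inequality (7) gives
$$\liminf_n h^{-2}R_n(K,f)\ge c_\delta\int_Ea.$$
By (8), $\int_Ga\ge C_0(1-2\delta)^{1/5}(\int s_M)^{4/5}$. Let $E$ increase to $G$, then $\delta\to0$ and $M\to\infty$. ■

For the converse, put $\pi_i=\mathbb P\{2^i<f(X_1)\le2^{i+1}\}$. These numbers are the same for $f$ and $f^*$.

**Theorem 2.2** *(Exact Risk) Let $f$ be a density on $[0,1]$ such that*
$$\sum_{i\ge0}\pi_i^{3/4}<\infty.\tag{10}$$
*Then $S(f)<\infty$ and*
$$\lim_nn^{2/5}\rho_n(f)=C_0S(f)^{4/5}.$$

By Hölder's inequality, (10) holds if $\int f(\log^+f)^a<\infty$ for some $a>1/3$. The jumps and the singular part of $f^*$ do not affect the limit, much as in Zador's theorem on quantization (see Graf and Luschgy, 2000). The proof uses the following lemma.

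**Lemma 2.1** *Let $f$ be nonincreasing, $\mu$ a weight and $\varepsilon>0$.*

*(a) An interval $I$ on which $f$ is bounded has a partition with gaps at most $\varepsilon$ and*
$$\sum_A\sqrt{P(A)}\le\sqrt{2P(I)}\,\big[1+\{\mu(I)\operatorname{osc}(I)/\varepsilon\}^{1/4}\big].$$

*(b) The interval $\{f>2^{i_0}\}$ has a partition with gaps at most $\varepsilon$ and*
$$\sum_A\sqrt{P(A)}\le\sqrt\varepsilon+4\sum_{i\ge i_0}\min(\varepsilon^{-1/4}\pi_i^{3/4},\ \varepsilon^{-1/2}\pi_i).$$

**Proof of Lemma 2.1.** (a) Let $N$ be the least positive integer with $N^2\ge\mu(I)\operatorname{osc}(I)/\varepsilon$. Cut $I$ into $N$ intervals of equal $\mu$-mass, and also into at most $N$ intervals of oscillation at most $\operatorname{osc}(I)/N$. The common refinement has at most $2N$ cells, with gaps at most $\varepsilon$ by (4). The Cauchy–Schwarz inequality gives the bound.

(b) If $\pi_i>\varepsilon$, apply (a) to $I=\{2^i<f\le2^{i+1}\}$. Here $\mu(I)\operatorname{osc}(I)\le\pi_i$, so the contribution is at most $3\varepsilon^{-1/4}\pi_i^{3/4}$.

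If there are $N$ such indices, what remains consists of at most $N+1$ intervals. Cut them into at most $N+1+\varepsilon^{-1}\sum'\pi_i$ cells of probability at most $\varepsilon$, where $\sum'$ runs over $i\ge i_0$ with $\pi_i\le\varepsilon$. Each of these cells contributes at most $\sqrt\varepsilon$. Finally, $\sqrt\varepsilon\le\varepsilon^{-1/4}\pi_i^{3/4}$ when $\pi_i>\varepsilon$. ■

**Proof of Theorem 2.2.** Hölder's inequality on $\{f\le1\}$ and on each set $\{2^i<f\le2^{i+1}\}$ gives $S=S(f)\le1+\sum\pi_i^{3/4}$. By Theorem 2.1, only the upper bound remains.

Fix $\delta\in(0,1)$. Choose $i_0\ge0$ with $\sum_{i\ge i_0}\pi_i^{3/4}\le\delta^{5/4}$, and put $H=2^{i_0}$ and $\kappa=\delta^5/H$.

*Step 1: the optimal flux.* If $S>0$, define
$$u(y)=\frac1S\int_0^ys,\qquad z=-\frac{\Phi^{-1}(u)}{\sqrt5},\qquad J=J_0e^{-2z^2},\qquad J_0=\frac{C_0S^{4/5}}{2\sqrt5},$$
with $J=0$ where $u\in\{0,1\}$. We have $dJ/du=4\sqrt{2\pi/5}\,J_0ze^{z^2/2}$, so $J$ is a continuous concave function of $u$. As $u$ is monotone and absolutely continuous, $J$ is absolutely continuous in $y$. Also $J(0)=J(1)=0$, and $J'=0$ a.e. off $G$.

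Almost everywhere on $G$ we have $0<u<1$, and there we set
$$r=(10J/p)^{1/2},\qquad\sigma=\{3f/(5r)\}^{1/2}.\tag{11}$$
Put $\sigma=0$ elsewhere. Since $J_0^5=9S^4/(10240\pi^2)$, a direct computation gives
$$\sigma=4\sqrt{2\pi/5}\,J_0e^{z^2/2}u'=-4J_0e^{-2z^2}z',\qquad J'=z\sigma\qquad\text{a.e. on }G.$$
Therefore, with $Z'$ an independent copy of $Z$,
$$\int_0^1\mathbb E|\sigma Z-J'|\,dy=4J_0\int_{\mathbb R}e^{-2z^2}\mathbb E|Z-z|\,dz=4J_0\sqrt{\frac\pi2}\;\mathbb E\Big|Z-\frac{Z'}2\Big|=C_0S^{4/5}.\tag{12}$$
If $S=0$, then $G$ is null, and we take $J=\sigma=0$ and $E=\emptyset$ below.

*Step 2: local smoothing.* By the theorems of Egorov and Lusin, there is a compact $E\subset G$ with $|G\setminus E|<\kappa$ on which $p$ and $r$ are continuous and positive, and such that
$$f(x)=f(y)-p(y)(x-y)+o(|x-y|)\qquad\text{uniformly in }y\in E.$$
Cut $(0,1)$ into equal blocks of length $\ell=\ell_n$. Call a block $Q$ *active* if it meets $E$, and then choose $y_Q\in Q\cap E$. Let $\ell/h\to\infty$ so slowly that $\ell\to0$ and, uniformly over active blocks,
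$$\sup_{x\in Q}|f(x)-f(y_Q)+p(y_Q)(x-y_Q)|=o(h).\tag{13}$$

Put $\lambda=\sqrt{h\ell}$ and $\chi_Q(x)=\min\{1,\operatorname{dist}(x,\mathbb R\setminus Q)/\lambda\}$. Let $e_Q$ be the Epanechnikov density $\frac34(1-t^2)_+$ rescaled to half-width $r(y_Q)h$. Its variance is $r(y_Q)^2h^2/5$, and $\int e_Q^2=3/\{5r(y_Q)h\}$. Define the symmetric function
$$K_1(x,y)=(1-\kappa)\sum_{Q\text{ active}}\chi_Q(x)\chi_Q(y)e_Q(x-y),$$
and the weight $\mu(y)=1-\int K_1(x,y)dx\in[\kappa,1]$.

Let $E_n$ consist of the points of $E$ at distance at least $2\lambda$ from all block endpoints. Then $|E\setminus E_n|\to0$. For large $n$ and $y\in E_n\cap Q$, we have $K_1(x,y)=(1-\kappa)e_Q(x-y)$ and $\mu(y)=\kappa$.

Consider
$$D(y)=\int K_1(x,y)\{f(y)-f(x)\}\,dx,$$
which vanishes off the active blocks. By (13), the symmetry of $e_Q$ and the Lipschitz bound on $\chi_Q$,
$$\sup|D|=O(h^2/\lambda)+o(h)=o(h).$$
By the symmetry of $K_1$,
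$$\int_0^tD=\iint_{y<t<x}K_1(x,y)\{f(y)-f(x)\}\,dx\,dy.$$
This vanishes unless $t$ is interior to an active block $Q$. In that case it is at most
$$\int_0^\infty e_Q(x)\,x\{p(y_Q)x+o(h)\}\,dx=h^2J(y_Q)+o(h^2).$$
As $J$ is nonnegative and uniformly continuous,
$$\int_0^1D=0,\qquad\int_0^tD\le h^2J(t)+o(h^2)\quad\text{uniformly in }t.\tag{14}$$

*Step 3: the remaining mass.* Put $v=f+(D-h^2J')/\mu$. Then $\int v\mu=\int f\mu$ and
$$K_1f+\mu v=f-h^2J'.\tag{15}$$
We claim that (5) holds with $\zeta=o(h^2)$. For real $a,b$,
$$(a+b)_+\le a_++b\,1\{a>0\}+|b|\,1\{|a|\le|b|\}.$$
Take $a=f-\tau$ and $b=v-f$, and let $t=|\{f>\tau\}|$. It follows that $\int\{(v-\tau)_+-(f-\tau)_+\}\mu$ is at most
$$\int_0^t(D-h^2J')+2\int|D|\,1\{\kappa|f-\tau|\le2|D|\}+2h^2\int|J'|\,1\{\kappa|f-\tau|\le2h^2|J'|\}.$$
We bound the three terms uniformly in $\tau$. The first is at most $o(h^2)$ by (14).

For the second, the set $\{\kappa|f-\tau|\le2\sup|D|\}$ is an interval. By (13) and $\min_Ep>0$, it meets each active block in length $o(h)$. It thus contains no active block, and meets at most two. The second term is therefore $o(h^2)$.

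The last integral is at most
$$\int|J'|\,1\{|J'|>1/h\}+\int|J'|\,1\{|f-\tau|\le2h/\kappa\}.$$
The image under $f$ of the finite measure $|J'|\,dy$ has no atoms, since $J'=0$ a.e. on each level set of $f$. So this bound tends to zero uniformly in $\tau$, which proves the claim.

*Step 4: the partition.* Cut $\{f\le H\}$ into $N$ equal intervals $I$. Let $U$ be the union of those with $\operatorname{osc}(I)>\kappa|I|$. Since $f'=0$ a.e. off $G$, we can fix $N$, independently of $n$, so that $|U\setminus G|<\kappa$. Then
$$\mu(U)\le\kappa+|U\setminus E_n|\le3\kappa+o(1).$$
Applying Hölder's inequality separately outside and inside $U$,
$$\sum_IP(I)^{1/2}\{\mu(I)\operatorname{osc}(I)\}^{1/4}\le\kappa^{1/4}+(3\kappa H)^{1/4}+o(1)\le(1+3^{1/4})\delta^{5/4}+o(1).$$
Take $\varepsilon=\delta h^2$. Apply Lemma 2.1(a) to each $I$, and Lemma 2.1(b) to $\{f>H\}$. For large $n$ this gives a partition of $(0,1)$ with gaps at most $\varepsilon$ and
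$$\sum_A\sqrt{P(A)/n}\le8\delta^{5/4}\varepsilon^{-1/4}n^{-1/2}=8\delta h^2.$$

*Step 5: conclusion.* Let $L$ be given by Proposition 2.2. Then $K=K_1+L$ is doubly stochastic. With $\xi(y)=h^{-2}\{n^{-1}\sum_iK_1(X_i,y)-K_1f(y)\}$, identity (15) yields
$$h^{-2}R_n(K,f)\le\int\mathbb E|\xi-J'|+10\delta+o(1).$$
For large $n$, the variance of $\xi(y)$ is bounded uniformly in $y$, and its independent summands are $O(h^2)$.

If $y\notin E$, then $\xi(y)=0$ for large $n$, because $E$ is compact. If $y\in E$, then along the indices for which $y\in E_n$ the variance tends to $(1-\kappa)^2\sigma(y)^2$, and the central limit theorem applies. By dominated convergence and $|E\setminus E_n|\to0$,
$$\lim_n\int\mathbb E|\xi-J'|=\int\mathbb E|(1-\kappa)1_E\,\sigma Z-J'|\le\int\mathbb E|\sigma Z-J'|.$$
The inequality holds because $\mathbb E|aZ-b|$ is nondecreasing in $a\ge0$. Use (12) and let $\delta\to0$. ■

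We now remove condition (10). Let $P^*$ and $F^*$ be the law and the distribution function of $f^*$. Let $W(\varepsilon)$ be the infimum of $\sum_A\sqrt{P^*(A)}$ over partitions of $(0,1)$ on whose cells $F^*$ is within $\varepsilon$ of its chord. Put
$$V_n(f)=\inf_{\varepsilon>0}\{\varepsilon+n^{-1/2}W(\varepsilon)\}.$$
This is the usual risk bound for a histogram, except that the bias is measured in the Kolmogorov distance.

**Theorem 2.3** *(Arbitrary Densities) There is a universal constant $C$ such that, for every density $f$ on $[0,1]$ and every $n\ge1$,*
$$\tfrac12\rho_n(f)\le V_n(f)\le C\{\rho_n(f)+n^{-1/2}\}.$$
*Moreover $\rho_n(f)\le4n^{-1/3}$.*

The proof needs a lower bound on the stochastic error over a set.

**Lemma 2.2** *Let $K$ be a kernel, $B$ a Borel set, $q(x)=\int_BK(x,y)dy$ and $v=\operatorname{Var}q(X_1)$. Then*
$$\mathbb E\int_B|\hat f_K-Kf|\ge\tfrac12\min(\sqrt{v/n},\,v).$$

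**Proof of Lemma 2.2.** Assume $v>0$ and let $T=\sum_i\{q(X_i)-\mathbb Eq(X_1)\}$. The left side is at least $\mathbb E|T|/n$. Since $0\le q\le1$, we have $\mathbb ET^4\le nv+3(nv)^2$. Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}$, and the bound follows. ■

**Proof of Theorem 2.3.** Proposition 2.2 with $\mu=1$, $v=f$ and $\zeta=0$ gives $\rho_n\le2V_n$. With $N=\lceil n^{1/3}\rceil$ cells of equal probability, it gives $\rho_n\le2/N+\sqrt{N/n}\le4n^{-1/3}$.

Conversely, let $K$ be doubly stochastic, and put $R=R_n(K,f)$ and $\varepsilon=32(R+n^{-1/2})$. Let $(X,Y)$ have density $f(x)K(x,y)$. For $0<t<1$ and $f(t+)\le\tau\le f(t-)$,
$$\int_0^t(f-Kf)=\iint K(x,y)\{f(x)-\tau\}(1_{x<t}-1_{y<t})\,dx\,dy.$$
The integrand is nonnegative, so (3) gives
$$\mathbb E\big[\,|1-\tau/f(X)|\ ;\ t\text{ lies between }X\text{ and }Y\big]\le R/2.\tag{16}$$

The gap of an interval is continuous in its endpoints. Starting from $0$, we can thus cut consecutive cells $A_1,\dots,A_N$ with gap exactly $\varepsilon$, except for the last, whose gap is at most $\varepsilon$. Write $P_i=P(A_i)$. The procedure terminates, since $P_i\ge\varepsilon$ for $i<N$.

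If $A_i=(a,b)$ and $1<i<N$, then
$$\varepsilon\le\int_{A_i}\{f-f(b-)\}\le P_i\{1-f(b-)/f(a+)\}.$$
Apply (16) with $(t,\tau)=(b,f(b-))$ and with $(t,\tau)=(a,f(a+))$. This gives
$$\max\{\mathbb P(X<a,\,Y>b),\ \mathbb P(X>b,\,Y<a)\}\le\frac{RP_i}{2\varepsilon}\le\frac{P_i}{64}.\tag{17}$$
The same bound is trivial for $i=1$.

Call $i$ *regular* if $2\le i\le N-2$, $P_i\le10^{-4}$ and $P_{i\pm1}\le16P_i$. All other indices, apart from at most $10^4+3$, satisfy $\sqrt{P_i}\le(\sqrt{P_{i-1}}+\sqrt{P_{i+1}})/4$. Hence
$$\sum_i\sqrt{P_i}\le2(10^4+3)+2\sum_{i\text{ regular}}\sqrt{P_i}.\tag{18}$$

For regular $i$, use Lemma 2.2 with $B=A_{i-1}\cup A_i\cup A_{i+1}$. By (17), $\int_{A_i}qf\ge P_i/2$, and so $\mathbb Eq(X)^2\ge P_i/4$. Also $\mathbb Eq(X)\le P(B)+R\le34P_i$. Thus $v\ge P_i/8\ge1/n$, and
$$\mathbb E\int_B|\hat f_K-Kf|\ge\tfrac16\sqrt{P_i/n}.$$
Each point lies in at most three of these sets $B$. By (3), $\sum_{i\text{ regular}}\sqrt{P_i/n}\le36R$. Together with (18), this gives $V_n(f)\le C(R+n^{-1/2})$. ■

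Some restriction on $K$ is needed for a lower bound at a single density, since $K(x,y)=f(y)$ has zero risk. For two smooth densities, none is needed.

**Corollary 2.1** *Let $f_0\ne f_1$ be positive $C^1$ densities on $(0,1)$, bounded or not. For any kernels $K_n$ as in (2),*
$$\liminf_nn^{2/5}\{R_n(K_n,f_0)+R_n(K_n,f_1)\}>0.$$

**Proof of Corollary 2.1.** Changing variables by the distribution function of $f_0$ preserves the form (2) and the $L_1$ error. So we may take $f_0=1$, with $f_1$ nonconstant and $C^1$.

Then $f_1'\ne0$ on some interval, so the image of Lebesgue measure under $f_1$ is not singular. This is also its image under $f_1^*$. The set where the derivative of $f_1^*$ vanishes is mapped by $f_1^*$ to a null set, so it cannot have full measure. Thus $S(f_1)>0$.

Since $\|K_n1-1\|\le R_n(K_n,f_0)$, a subsequence along which both risks are $o(n^{-2/5})$ would contradict Theorem 2.1. ■

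## 3 Bandwidth Selection

We first show that the usual ways of choosing a bandwidth from the data cannot improve on Theorem 2.1. We then examine two families of poles. Here the constants implied by $\lesssim$ and $\asymp$ may depend on $f$.

### 3.1 Data-Driven Bandwidths

**Corollary 3.1** *Let $\hat K$ be chosen from the data, by any rule, among $M_n$ given doubly stochastic kernels, where $\log M_n=o(n^{1/5})$. Then, for every density $f$,*
$$\liminf_nn^{2/5}\,\mathbb E\|\hat f_{\hat K}-f\|\ge C_0S(f)^{4/5}.$$

**Proof of Corollary 3.1.** As observed by Devroye (1991), changing one observation changes $\|\hat f_K-f\|$ by at most $2/n$. By the bounded differences inequality (McDiarmid, 1989), this variable is sub-Gaussian with variance factor $1/n$. Hence
$$\mathbb E\min_K\|\hat f_K-f\|\ge\rho_n(f)-\sqrt{2\log M_n/n},$$
and Theorem 2.1 applies. ■

This covers both cross-validation rules of Bouezmarni and Rolin (2003), when the degree is searched up to any fixed power of $n$.

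### 3.2 Power Poles

For $f(x)=\alpha x^{\alpha-1}$ with $0<\alpha<1$, Theorem 2.2 gives
$$\rho_n(f)\sim C_0\Big(\frac43\Big)^{4/5}\Big(\frac{1-\alpha}\alpha\Big)^{1/5}n^{-2/5}.$$
Such a pole changes only the constant. The bandwidth profile (11) is $r(y)=y^{1-\alpha/5+o(1)}$ as $y\to0$. The Bernstein kernel has the much wider profile $y^{1/2}$, and its rate is slower.

**Proposition 3.1** *Let $0<\alpha<1$. Suppose that $f\in C^2((0,1])$ is positive on $(0,1)$, that $|f''(x)|\lesssim x^{\alpha-3}$, and that $F(x)\sim cx^\alpha$ at $0$ with $c>0$. Then, with $m=k+1$, uniformly in $k$ and $n$,*
$$\mathbb E\|\hat f_k-f\|\asymp m^{-\alpha}+\min(1,\,m^{1/4}n^{-1/2}).$$
*The optimal degree therefore has order $n^{2/(1+4\alpha)}$, and the optimal risk has order $n^{-2\alpha/(1+4\alpha)}$.*

The three unbounded densities simulated by Bouezmarni and Rolin (2003) satisfy these hypotheses. The proposition accounts for the growth of the best degree that they observed as $\alpha$ decreases.

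**Proof of Proposition 3.1.** Let $K$ be the Bernstein kernel. Then $Kg(y)=\mathbb Eg\{(N+U)/m\}$, with $N\sim Bi(k,y)$ and $U$ an independent uniform variable. The argument of $g$ has mean within $1/(2m)$ of $y$.

*Bias.* For $g_t(x)=(t-x)_+$, Jensen's inequality gives $g_t-Kg_t\le1_{(0,t)}/(2m)$. As $K$ preserves integrals, $\|Kg_t-g_t\|\le\min(t/m,t^2)$. Taylor's formula reads
$$f=f(1)-f'(1)g_1+\int_0^1f''(t)g_t\,dt,$$
so $\|Kf-f\|\lesssim m^{-\alpha}$.

Conversely, $\int_0^{1/m}Kf=\mathbb EF(N'/m)$ with $N'\sim Bi(m,1/m)$. Since $F(x)\lesssim x^\alpha$, uniform integrability gives
$$m^\alpha\int_0^{1/m}(f-Kf)\longrightarrow c(1-\mathbb EN_0^\alpha)>0,$$
where $N_0$ is Poisson with mean one. For each fixed $m$ the bias is nonzero, because $f$ is unbounded. Hence $\|Kf-f\|\asymp m^{-\alpha}$.

*Variation.* The standard bound on the largest binomial probability gives $K(x,y)\lesssim\{m/(y(1-y))\}^{1/2}$. Thus
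$$\operatorname{Var}\hat f_k(y)\lesssim n^{-1}\{m/(y(1-y))\}^{1/2}Kf(y).$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\hat f_k-Kf\|\lesssim m^{1/4}n^{-1/2}$. This expectation is also at most $2$.

For the lower bound we may take $m$ large, since otherwise the bias suffices. Choose $\asymp\sqrt m$ disjoint intervals $A\subset[1/3,2/3]$ of length $m^{-1/2}$. Enlarge each by $2m^{-1/2}$ on both sides to obtain a set $B$.

The beta moments give $\int(y-x)^2K(x,y)dy\le2/m$. So the function $q$ of Lemma 2.2 is at least $1/2$ on $A$ and at most $1/4$ on $(0,1/4)$, whence $v\gtrsim m^{-1/2}$. The sets $B$ have bounded overlap. Summing over them,
$$\mathbb E\|\hat f_k-Kf\|\gtrsim\min(1,m^{1/4}n^{-1/2}).$$
We conclude by (3). ■

The order $n^{-2/5}$ can be recovered without knowing the pole. In the spirit of the transformation methods of Marron and Ruppert (1994), we use a frequency polygon with logistic knots.

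For $i\in\mathbb Z$, let $t_i=(1+e^{-ih})^{-1}$. Let $N_i$ be the piecewise linear function equal to $1$ at $t_i$ and to $0$ at the other knots. Let $A_i$ be the interval from $(t_{i-1}+t_i)/2$ to $(t_i+t_{i+1})/2$, and define
$$K^\circ(x,y)=N_i(y)/|A_i|,\qquad x\in A_i.$$
Since $\int N_i=|A_i|$ and $\sum_iN_i=1$, this kernel is doubly stochastic.

**Proposition 3.2** *For every finite mixture $f$ of beta densities, $R_n(K^\circ,f)=O(n^{-2/5})$.*

**Proof of Proposition 3.2.** With $w(y)=y(1-y)$, we have $|f'|\lesssim f/w$ and $|f''|\lesssim f/w^2$. On $[t_{i-1},t_{i+2}]$ the functions $f$ and $w$ vary by bounded factors. The knot spacing there is of order $hw$, and the midpoint of $A_i$ is $t_i+O(h^2w)$.

Taylor's formula gives $P(A_i)/|A_i|=f(t_i)\{1+O(h^2)\}$, and linear interpolation then gives $|K^\circ f-f|\lesssim h^2f$. Finally, $P(A_i)\lesssim he^{-c|i|h}$ for some $c>0$. The stochastic error is therefore at most
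$$\sum_i\sqrt{P(A_i)/n}\lesssim(nh)^{-1/2}=h^2.\qquad ■$$

### 3.3 Logarithmic Poles

Barely integrable poles slow down every doubly stochastic estimator. For $b>1$, consider the decreasing density
$$f_b(x)=\frac{c_b}{x\{2b+\log(1/x)\}^b},\qquad0<x<1,$$
where $c_b$ is a normalizing constant.

**Proposition 3.3** *As $n\to\infty$,*
$$\rho_n(f_b)\asymp\begin{cases}n^{-b/(b+2)},&1<b<4/3,\\ n^{-2/5}(\log n)^{4/5},&b=4/3,\\ n^{-2/5},&b>4/3.\end{cases}$$

**Proof of Proposition 3.3.** We have $-xf_b'/f_b\in[1/2,1]$ and $\pi_i\lesssim(1+i)^{-b}$. For small $\varepsilon$, Lemma 2.1 gives
$$W(\varepsilon)\lesssim\varepsilon^{-1/4}\sum_{1\le i\le\varepsilon^{-1/b}}i^{-3b/4}.\tag{19}$$

Conversely, on $I_i=(2^{-i-1},2^{-i})$, $i\ge1$, we have $f_b\asymp2^ii^{-b}$ and $-f_b'\asymp4^ii^{-b}$. A subinterval of $I_i$ of length $t2^{-i}$ therefore has gap $\gtrsim t^2i^{-b}$. Gaps increase under inclusion, by the concavity of $F$.

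Take a partition with gaps at most $\varepsilon$, and let $1\le i\le c\varepsilon^{-1/b}$ with $c$ small. No cell contains $I_i$, and every cell satisfies $P(A\cap I_i)\lesssim(\varepsilon i^{-b})^{1/2}$. Hence
$$\sum_A\sqrt{P(A\cap I_i)}\gtrsim P(I_i)(\varepsilon i^{-b})^{-1/4}\asymp\varepsilon^{-1/4}i^{-3b/4}.$$
Each cell meets at most two of these $I_i$, so (19) is sharp.

In the three cases, $W(\varepsilon)$ thus has order $\varepsilon^{1/2-1/b}$, $\varepsilon^{-1/4}\log(1/\varepsilon)$ and $\varepsilon^{-1/4}$. Minimize $\varepsilon+n^{-1/2}W(\varepsilon)$ and apply Theorem 2.3. ■

**Remark 1** *Letting $b$ decrease to $1$ shows that the exponent in $\rho_n(f)\le4n^{-1/3}$ cannot be improved. The density $f_{4/3}$ satisfies $\int f(\log^+f)^a<\infty$ for every $a<1/3$. So the threshold $1/3$ in the sufficient condition for the rate $n^{-2/5}$ cannot be lowered.*
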